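\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Q}{\overline{\mathcal{Q}}_n}
\newcommand{\cl}{\underline{c}}

\begin{document}

\title{\bf A Short Proof of the Oracle Property of Composite Expectile Regression with Gene-environment Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite expectile regression fits several asymmetric squared losses with common slopes. Lin, Huang and Ma (2022) combined it with a hierarchical model of gene-environment interaction and the minimax concave penalty (MCP). Their main theorem says that the oracle estimator, whose error is $O_p(\sqrt{s/n})$, is a strict local minimizer of the penalized objective with probability tending to one. In this paper, we give a short and self-contained proof. One inequality bounds the errors of the coefficients and of the fitted values together, and the second bound controls all inactive scores. The score is never expanded, and the original assumptions on cross-correlations and largest eigenvalues are not needed. The printed statements require two corrections: an unspecified constant in the minimum signal condition must exceed the MCP parameter, and the probability bound attached to the rate must be replaced. An example shows that both are unavoidable.
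\end{abstract}

\section{Introduction}

A least squares fit describes only the center of a response. In genomic studies the spread and the tails of an outcome can also be informative. Such studies involve many more genes than subjects, and each genetic (G) effect may be modified by environmental (E) factors. A useful method should therefore draw on several parts of the distribution and select a small set of effects and interactions.

Newey and Powell (1987) introduced expectile regression, which weights squared residuals according to their signs. Gu and Zou (2016) developed its sparse version. Man et al.\ (2022) and Atanane, Mkhadri and Oualkacha (2026) studied robust and smoothed variants. These works treat one level at a time and a predictor that is linear in the parameters. For least squares, Wu, Zhang and Ma (2020) wrote each G-E interaction as a multiple of its main G effect, which enforces the hierarchy but makes the loss nonconvex. Lin, Huang and Ma (2022), henceforth LHM, joined this parametrization to the MCP of Zhang (2010) and to a composite loss modeled on Zou and Yuan (2008). They called the method composite expectile regression (CER).

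The argument of LHM is the only one we know for the oracle property of CER. It expands the loss on a sphere to obtain a rate, and then invokes the optimality criterion of Fan and Lv (2011). The criterion is checked by two further second-order expansions, one for main effects and one for interactions. Each needs its own cross-correlation condition and its own family of remainder matrices.

In this paper, we work with the fitted values. On the true support they lie in a fixed linear space of small dimension, even though they are nonlinear in the parameters. This gives inequality \eqref{key} below, from which both the rate and the oracle property follow. Main effects and interactions are handled by the same application of the Cauchy--Schwarz inequality. The route also avoids two steps that LHM leave unjustified: the passage from one direction to the whole sphere, and the use of a sub-Gaussian bound with weights that depend on the errors.

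The individual tools are known, and our contribution is their arrangement. Fitting on the true support and then checking the other scores is the scheme of Fan and Lv (2011) and Loh and Wainwright (2017), and our last step is the usual argument behind it. The latter paper also showed that concave penalties can dispense with incoherence conditions. The curvature and Lipschitz bounds for the expectile loss, and their use to control the score at an oracle estimator, go back to Gu and Zou (2016). Projecting the noise is the textbook treatment of least squares (Rigollet and H\"utter, 2023). The Gaussian averaging in \eqref{gauss} is taken from Hsu, Kakade and Zhang (2012). None of these works is needed to check the proof.

Section 2 sets out the model and the objective. Section 3 contains the conditions, the two theorems and their proofs. Section 4, on which the proofs do not depend, justifies the two corrections. Section 5 concludes.

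\section{Methods}

This section recalls the estimator of LHM and the elementary properties of its loss and penalty.

\subsection{Expectile regression}

Let $Y\in\mathbb R^n$ be the response. Let $Z=(Z_1,\dots,Z_q)$ and $X=(X_1,\dots,X_p)$ be the matrices of E and G measurements, regarded as fixed. Write $M_j^{(k)}=Z_k\odot X_j$ for the componentwise product of two columns. The model is
\[
Y=b\mathbf 1+Z\alpha^0+X\beta^0+\sum_{k=1}^q\sum_{j=1}^p M_j^{(k)}\beta_j^0\gamma_{kj}^0+\epsilon ,
\]
with the convention of LHM that $\gamma_{kj}^0=0$ whenever $\beta_j^0=0$.

For $0<\tau<1$, put $w_\tau(u)=\tau$ if $u>0$ and $w_\tau(u)=1-\tau$ otherwise. The expectile loss is $L_\tau(u)=w_\tau(u)u^2$. Its derivative is $2\psi_\tau$, where $\psi_\tau(u)=w_\tau(u)u$. If $\kappa\le\tau\le1-\kappa$, then $\psi_\tau$ is continuous and piecewise linear with slopes in $[\kappa,1]$. Hence, for all real $u$ and $d$,
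\begin{align}
L_\tau(u-d)-L_\tau(u)&\ge-2\psi_\tau(u)d+\kappa d^2,\label{curv}\\
|\psi_\tau(u-d)-\psi_\tau(u)|&\le|d|.\label{lip}
\end{align}
These functions act on vectors componentwise.

\subsection{Composite expectile regression}

Take the levels $\tau_l=l/(L+1)$, $1\le l\le L$, and set $\kappa=1/(L+1)$. The parameter $\theta=(b_1,\dots,b_L,\alpha,\beta,\gamma)$ has one scalar intercept for each level. The fitted values and the loss are
\[
f_l(\theta)=b_l\mathbf 1+Z\alpha+X\beta+\sum_{k,j}M_j^{(k)}\beta_j\gamma_{kj},\qquad
\ell_n(\theta)=\frac1{2n}\sum_{l=1}^L\sum_{i=1}^nL_{\tau_l}\bigl(Y_i-f_{li}(\theta)\bigr).
\]
The function $\ell_n$ is continuously differentiable. The CER objective is
\[
\Q(\theta)=\ell_n(\theta)+\sum_j\rho(|\beta_j|;\lambda_1,r)+\sum_{k,j}\rho(|\gamma_{kj}|;\lambda_2,r),
\]
where $\rho(t;\lambda,r)=\int_0^t(\lambda-x/r)_+\,dx$ is the MCP and $r>1$. We use only two of its properties: it is constant for $t\ge r\lambda$, and it is at least $\lambda t/2$ for $0\le t\le r\lambda$.

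\section{Statistical analysis}

Throughout, $q$, $L$ and $r$ are fixed, while $p$ and the true coefficients may change with $n$. The true intercept at level $l$ is $b_l^0=b+e_l$. Here $e_l$ is the $\tau_l$-expectile of the errors, the unique solution of $E\psi_{\tau_l}(\epsilon_1-e_l)=0$. Let $\theta^0$ be the true parameter, and put
\[
\A_1=\{j:\beta_j^0\ne0\},\qquad \A_2^k=\{j:\gamma_{kj}^0\ne0\}\subseteq\A_1,\qquad s=|\A_1|+\sum_k|\A_2^k|\ge1 .
\]
Call the coordinates $b_l$, $\alpha_k$, $\beta_j$ $(j\in\A_1)$ and $\gamma_{kj}$ $(j\in\A_2^k)$ \emph{active}, and all others \emph{inactive}. We write $\theta_\A$ for a parameter whose inactive coordinates are zero, so that $\Q(\theta_\A)$ is the objective restricted to the true support. Let $b_0$ be the smallest absolute value of a nonzero $\beta_j^0$ or $\gamma_{kj}^0$, and let
\[
\N_0=\{\theta_\A:\|\theta_\A-\theta^0\|_\infty\le b_0/2\}.
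\]

At a point $\theta_\A$, let $W_l=\operatorname{diag}\{w_{\tau_l}(Y-f_l)\}$ and $G_l=W_l^{1/2}J$. Here $J$ is the Jacobian of $f_l$ in the $q+s+1$ active coordinates on which it depends. Let $F_l$ be the symmetric matrix with entry $-(M_j^{(k)})^TW_l(Y-f_l)$ at each active pair $(\beta_j,\gamma_{kj})$, and zeros elsewhere. Thus $(G_l^TG_l+F_l)/n$ is the Hessian of the $l$th term of $\ell_n$ with the weights held fixed.

The conditions are numbered as in LHM.
\begin{enumerate}
\item The errors are i.i.d., and for a constant $\sigma>0$ we have $P(|v^T\epsilon|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $v$ and all $t>0$.
\item $b_0>a_0(\lambda_1\vee\lambda_2)$ for a constant $a_0>r$, and $\lambda_1\wedge\lambda_2\gg\sqrt{s/n}$.
\item For a constant $\cl>0$, the following event has probability tending to one:
\[
\En=\bigl\{\lambda_{\min}\bigl((G_l^TG_l+F_l)/n\bigr)\ge\cl\ \text{ for all $l$ and all }\theta_\A\in\N_0\bigr\}.
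\]
\item For a constant $K$, $\|X_j\|_2\le K\sqrt n$ for $j\notin\A_1$, and $\|\beta_j^0M_j^{(k)}\|_2\le K\sqrt n$ for $j\notin\A_2^k$.
\item $\log p=O(n^a)$ for some $a\in(0,1/2)$.
\item $\lambda_i\gg\sqrt{s/n}$ and $\lambda_i\gg n^{a/2-1/2}\sqrt{\log n}$ for $i=1,2$.
\end{enumerate}

Conditions 1, 5 and 6 are unchanged from LHM. In Condition 2 they leave the positive constant unspecified. Their proof drops the penalty near $\theta^0$, which is what $a_0>r$ permits, and Section 4.3 shows that the theorem is false for every $a_0\le r$. Their Condition 7, $b_0/\lambda_1\to\infty$, makes our requirement automatic when $\lambda_2=O(\lambda_1)$, and we have no other use for it. Condition 3 is the lower eigenvalue bound in their Condition 3. Because the matrices are random, we ask for it only with high probability. Condition 4 keeps only the column norm bounds in their Condition 4. They multiply these columns by weights in $[\kappa,1]$, which affects only $K$.

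We begin with estimation on the true support. Let $\hat\theta$ be a minimizer of $\ell_n$ over the compact set $\N_0$. Its inactive coordinates are zero by construction.

\begin{theorem}
Assume Conditions 1--3 and fix $C>0$. For all large $n$, with probability at least
\[
P(\En)-2^{(q+s+1)/2}\exp\Bigl(-\frac{\kappa\cl\,C^2s}{64L\sigma^2}\Bigr),
\]
$\hat\theta$ is a strict local minimizer of $\Q(\theta_\A)$ and $\|\hat\theta-\theta^0\|_2\le C\sqrt{s/n}$. In particular, $\|\hat\theta-\theta^0\|_2=O_p(\sqrt{s/n})$.
\end{theorem}

\begin{proof}
First we argue deterministically on $\En$. For $\theta\in\N_0$, let $\phi(t)=\ell_n(\hat\theta+t(\theta-\hat\theta))$, $0\le t\le1$. Each residual is a polynomial in $t$, so the weights change at only finitely many $t$. Elsewhere, Condition 3 summed over $l$ gives $\phi''(t)\ge\cl\|\theta-\hat\theta\|_2^2$. Since $\phi'$ is continuous and $\phi'(0)\ge0$, integration yields
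\begin{equation}\label{growth}
\ell_n(\theta)-\ell_n(\hat\theta)\ge\frac{\cl}2\|\theta-\hat\theta\|_2^2,\qquad\theta\in\N_0 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$, the $Z_k$, the $X_j$ with $j\in\A_1$, and the $M_j^{(k)}$ with $j\in\A_2^k$. It is nonrandom and has rank at most $q+s+1$. Put
\begin{align*}
\xi_l&=\psi_{\tau_l}(Y-f_l(\theta^0)),& S&=\Bigl(\sum_l\|\Pi\xi_l\|_2^2\Bigr)^{1/2},\\
\Delta_l&=f_l(\hat\theta)-f_l(\theta^0),& D&=\Bigl(\sum_l\|\Delta_l\|_2^2\Bigr)^{1/2}.
\end{align*}
Summing \eqref{curv} over subjects and levels, and using $\Pi\Delta_l=\Delta_l$, we get
\[
2n\{\ell_n(\hat\theta)-\ell_n(\theta^0)\}\ge-2\sum_l\xi_l^T\Delta_l+\kappa D^2\ge-2SD+\kappa D^2 .
\]
Together with \eqref{growth} at $\theta=\theta^0$, this gives the key inequality
\begin{equation}\label{key}
n\cl\,\|\hat\theta-\theta^0\|_2^2+\kappa D^2\le2SD .
\end{equation}
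Since $2SD-\kappa D^2\le S^2/\kappa$, we conclude that
\begin{equation}\label{both}
\|\hat\theta-\theta^0\|_2^2\le\frac{S^2}{\kappa\cl n}\qquad\text{and}\qquad D\le\frac{2S}\kappa .
\end{equation}

Next we bound $S$. The entries of $\xi_l$ are $h(\epsilon_i)$, where $h(u)=\psi_{\tau_l}(u-e_l)$ is $1$-Lipschitz and $Eh(\epsilon_i)=0$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
\[
Ee^{th(\epsilon_1)}\le Ee^{t\{h(\epsilon_1)-h(\epsilon_2)\}}\le E\cosh\{t(\epsilon_1-\epsilon_2)\}\le E\cosh(2t\epsilon_1)\le e^{8\sigma^2t^2}.
\]
The last step compares power series: for $m\ge1$, Condition 1 gives $E\epsilon_1^{2m}\le2\,m!\,(2\sigma^2)^m$, and $(2m)!\ge2(m!)^2$. By independence,
\begin{equation}\label{mgf}
E\exp(v^T\xi_l)\le\exp(8\sigma^2\|v\|_2^2),\qquad v\in\mathbb R^n .
\end{equation}
Applying \eqref{mgf} conditionally on an independent $g\sim N(0,I_n)$ gives
\begin{equation}\label{gauss}
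E\exp\Bigl(\frac{\|\Pi\xi_l\|_2^2}{64\sigma^2}\Bigr)=E\exp\Bigl(\frac{g^T\Pi\xi_l}{\sqrt{32}\,\sigma}\Bigr)\le E\exp\Bigl(\frac{\|\Pi g\|_2^2}4\Bigr)\le2^{(q+s+1)/2}.
\end{equation}
By convexity, $E\exp\{S^2/(64L\sigma^2)\}$ obeys the same bound. Markov's inequality now shows that $S=O_p(\sqrt s)$, and that $\En\cap\{S^2\le\kappa\cl C^2s\}$ has at least the stated probability. Both claims on the error follow from \eqref{both}.

Finally, let $\mu=\min(1/2,\,1-r/a_0)>0$ and $\N_1=\{\theta_\A:\|\theta_\A-\theta^0\|_\infty<\mu b_0\}\subset\N_0$. On $\N_1$ every active $|\beta_j|$ and $|\gamma_{kj}|$ exceeds $rb_0/a_0>r(\lambda_1\vee\lambda_2)$, so the penalty is constant there. Since $b_0\gg\sqrt{s/n}$, the event above implies $\hat\theta\in\N_1$ for large $n$. Then \eqref{growth} shows that $\hat\theta$ is a strict local minimizer of $\Q(\theta_\A)$.
\end{proof}

On this event $\Q(\theta_\A)$ has no other local minimizer in $\N_1$, because $\phi'(1)>0$ when $\theta\ne\hat\theta$. So any restricted local minimizer with error $O_p(\sqrt{s/n})$ equals $\hat\theta$ with probability tending to one. In other words, $\hat\theta$ is the oracle estimator of LHM. We now prove their main theorem, in which all coordinates are free.

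\begin{theorem}
Assume Conditions 1--6. With probability tending to one, $\hat\theta$ is a strict local minimizer of $\Q(\theta)$ on the whole parameter space. Its nonzero main G effects and interactions are exactly the true ones.
\end{theorem}

\begin{proof}
The second claim holds because $\hat\theta\in\N_0$. For the first, put $\lambda=\lambda_1\wedge\lambda_2$. Attach to each inactive coordinate $m$ a nonrandom vector: $v_m=X_j$ if the coordinate is $\beta_j$, and $v_m=\beta_j^0M_j^{(k)}$ if it is $\gamma_{kj}$. The partial derivative $\partial_mf_l(\hat\theta)$ equals $X_j$ in the first case and $\hat\beta_jM_j^{(k)}$ in the second. As $|\hat\beta_j|\le\frac32|\beta_j^0|$ for every $j$, it is $v_m$ times a scalar of absolute value at most $3/2$. By \eqref{lip} and the Cauchy--Schwarz inequality,
\begin{equation}\label{score}
|\partial_m\ell_n(\hat\theta)|\le\frac3{2n}\sum_l\bigl|v_m^T\psi_{\tau_l}(Y-f_l(\hat\theta))\bigr|\le\frac32\sum_l\Bigl(\frac{|v_m^T\xi_l|}n+\frac{\|v_m\|_2\,D}n\Bigr).
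\end{equation}
By Condition 4 and \eqref{both}, the second term is $O_p(\sqrt{s/n})$ uniformly in $m$. For the first, \eqref{mgf}, Chernoff's bound and a union bound give
\[
P\Bigl(\max_{m,l}\frac{|v_m^T\xi_l|}n>t\Bigr)\le2L(q+1)p\exp\Bigl(-\frac{nt^2}{32\sigma^2K^2}\Bigr).
\]
Therefore, by Conditions 5 and 6,
\[
\max_m|\partial_m\ell_n(\hat\theta)|=O_p\Bigl(\sqrt{(s+\log p)/n}\Bigr)=o_p(\lambda).
\]

With probability tending to one, this maximum is below $\lambda/4$, the event $\En$ holds, and $\hat\theta\in\N_1$. Fix such a sample. Write $\theta=\theta_\A+u$, where $u$ carries the inactive coordinates. If $\theta$ is close enough to $\hat\theta$, then $\theta_\A\in\N_1$ and $\|u\|_\infty\le r\lambda$. By continuity, the inactive partial derivatives of $\ell_n$ are then also at most $\lambda/4$ in absolute value on the segment from $\theta_\A$ to $\theta$. Along this segment the loss falls by at most $\lambda\|u\|_1/4$, while the penalty rises by at least $\lambda\|u\|_1/2$. Using \eqref{growth} and the constancy of the penalty on $\N_1$, we obtain
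\[
\Q(\theta)\ge\Q(\theta_\A)+\frac\lambda4\|u\|_1\ge\Q(\hat\theta)+\frac{\cl}2\|\theta_\A-\hat\theta\|_2^2+\frac\lambda4\|u\|_1 .
\]
The right side exceeds $\Q(\hat\theta)$ unless $\theta=\hat\theta$.
\end{proof}

\section{Examples}

Section 3 departs from the printed statements of LHM in two places: the probability bound in Theorem 1 and the requirement $a_0>r$. One design, with two signal strengths, shows that both changes are forced.

\subsection{Example setting}

Let $q=L=1$ and $p=2$, and let $n$ be a multiple of $8$. Let the rows of $(Z,X_1,H)$ run through $\{-1,1\}^3$ equally often, where $H$ is an auxiliary column. Put $M=Z\odot X_1$ and $X_2=M+H$. The vectors $\mathbf 1,Z,X_1,M,H$ are orthogonal, each with squared norm $n$. Take
\[
b=0,\quad\alpha^0=1,\quad\beta_1^0=r^{-1/2},\quad\beta_2^0=0,\quad\gamma_{11}^0=b_0,\quad\lambda_1=n^{-1/3},\quad\lambda_2=n^{-1/4},
\]
where $r\lambda_2<b_0\le2r\lambda_2$. Thus $s=2$. Let the errors be independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma=\beta_1^0/2$.

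Abbreviate $\beta=\beta_1$ and $\gamma=\gamma_{11}$. Put $\tilde\beta=X_1^TY/n$ and $\tilde\eta=M^TY/n$, and let $\bar\epsilon$ be the average error. Up to an additive constant,
\[
\ell_n(\theta_\A)=\tfrac14\bigl\{(b_1-\bar\epsilon)^2+(\alpha-Z^TY/n)^2+(\beta-\tilde\beta)^2+(\beta\gamma-\tilde\eta)^2\bigr\}.
\]
Its Hessian is block diagonal, with blocks $1/2$, $1/2$ and
\[
\frac12\begin{pmatrix}1+\gamma^2&2\beta\gamma-\tilde\eta\\2\beta\gamma-\tilde\eta&\beta^2\end{pmatrix}.
\]
Uniformly over $\N_0$ and over all samples, $\gamma=o(1)$, $\beta=\beta_1^0+o(1)$ and $|\tilde\eta|\le\beta_1^0/2+o(1)$. Hence the bound in Condition 3 holds surely for large $n$. Condition 1 is Hoeffding's inequality. Conditions 5 and 6 hold with $a=1/4$, and $b_0/\lambda_1\to\infty$. All upper bounds in Conditions 3 and 4 of LHM hold too, since the numbers of columns and their entries are bounded.

\subsection{Setting I: the probability bound}

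Take $b_0=2r\lambda_2$, so that Condition 2 holds with $a_0=3r/2$. Theorem 1 of LHM asserts, for every $C>0$, a failure probability of at most
\[
L\exp\bigl\{-C\sqrt{n/s}\;\cl^2/(32\overline c\sigma^2)\bigr\},
\]
where $\overline c$ is a constant. This tends to zero. However, every local minimizer of $\Q(\theta_\A)$ has $b_1-b_1^0=\bar\epsilon$, and $P(|\bar\epsilon|>C\sqrt{2/n})$ has a positive limit by the central limit theorem. The printed bound is therefore false. The rate $O_p(\sqrt{s/n})$ that LHM deduce from it is correct, by Theorem 1 above.

\subsection{Setting II: the minimum signal}

Take $b_0=r\lambda_2+1/n$, so that $b_0>a_0(\lambda_1\vee\lambda_2)$ for every $a_0\le r$. The variable $\sqrt n(\tilde\eta-r\lambda_2\tilde\beta)$ converges in law to $N(0,\sigma^2)$. Hence the event
\[
3\lambda_1<\tilde\eta<r\lambda_2\tilde\beta,\qquad|\tilde\beta-\beta_1^0|\le\lambda_1,\qquad|H^T\epsilon|/n\le\lambda_1
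\]
has probability tending to $1/2$. We claim that on this event, for large $n$, no point with $\beta_2=\gamma_{12}=0$ is a local minimizer of $\Q$.

At such a minimizer, optimality in $\beta_2$ and in $\beta$ would give
\[
|\tilde\eta-\beta\gamma+H^T\epsilon/n|\le2\lambda_1,\qquad|\beta-\tilde\beta+\gamma(\beta\gamma-\tilde\eta)|\le2\lambda_1 .
\]
The first inequality implies $|\beta\gamma-\tilde\eta|\le3\lambda_1$, so $\beta\gamma\ne0$. There are two cases.
\begin{itemize}
\item If $0<|\gamma|<r\lambda_2$, the second inequality gives $\beta=r^{-1/2}+o(1)$. Then $\partial_\gamma^2\Q=\beta^2/2-1/r<0$, which is impossible at a local minimizer.
\item If $|\gamma|\ge r\lambda_2$, the penalty has derivative zero in $\gamma$, so $\beta\gamma=\tilde\eta$. The second inequality then gives $\beta>r\lambda_1$, and stationarity in $\beta$ gives $\beta=\tilde\beta$. Thus $\gamma=\tilde\eta/\tilde\beta\in(0,r\lambda_2)$, a contradiction.
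\end{itemize}
So Theorem 2 fails for $a_0\le r$, however the estimator on the true support is chosen.

\section{Summary and discussion}

We have derived the estimation rate and the oracle property of CER from the single inequality \eqref{key}. The saving comes from using the error of the fitted values in \eqref{score}. LHM bound the largest eigenvalue of $G_l^TG_l/n$ only by a multiple of $s$, so recovering that error from the coefficient error could lose a factor $\sqrt s$. Their expansions and cross-correlation conditions avoid this loss, and the projection avoids it without them. The proof also shows that Conditions 5 and 6 can be replaced by the weaker requirement $\lambda_1\wedge\lambda_2\gg\sqrt{(s+\log p)/n}$.

As in LHM, the theorems concern a local minimizer, and they do not say that coordinate descent finds it. They also assume identically distributed errors and a fixed number of levels. Under heteroscedasticity the conditional expectiles need not share their slopes, so the target of CER would first have to be redefined. If $L$ grows, the curvature constant $\kappa$ tends to zero, and it would be useful to know the correct dependence of the rate on $L$.

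\end{document}
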